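# The Banach Spaces in Which Convexified Coderivative Calculus Holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam, Hoang and Rector showed that, in reflexive spaces, Clarke coderivatives obey sum and chain rules under a pointwise qualification condition and a sequential compactness condition on convexified normals. We determine all pairs of Banach spaces for which their sum rule is true. For mappings from $X$ to $Y$, where $X$ has an infinite-dimensional separable quotient, it holds if and only if $X$ is an Asplund space with Efremov's property and $Y$ is reflexive. Thus reflexivity can be relaxed considerably in the domain, and not at all in the range. We obtain corresponding characterizations for the chain rule, the intersection rule for Clarke normal cones, and the sum rule for Clarke subdifferentials.

**Key words.** Clarke coderivative, sequential normal compactness, Asplund space, reflexivity, Efremov's property.

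## 1. Introduction

Clarke's normal cone and subdifferential are defined in every Banach space, but their calculus for non-Lipschitzian data needs a substitute for finite dimensionality. Rockafellar [14] used hypertangents for this purpose. More general conditions were found by Jourani and Thibault [8] and by Bivas, Krastanov and Ribarska [3], whose paper also surveys the subject. These results require some uniformity of the sets involved and place no restriction on the space.

Mordukhovich's nonconvex theory [9] restricts the spaces to be Asplund and asks only for *sequential* compactness conditions on normals. Nam, Hoang and Rector [11] carried this approach over to Clarke's constructions. Building on [10], they introduced a partial sequential compactness condition for convexified normals, called PSCNC. They proved a sum rule for Clarke coderivatives under this condition and derived the rest of their calculus from it. All their spaces are reflexive.

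It is natural to ask in which spaces this calculus is true. One might expect the answer to be all Asplund spaces, since there the nonconvex rules hold and Clarke's cone is the weak\* closed convex hull of Mordukhovich's. The closest result we know is that of Fabian and Mordukhovich [7]: sequential and topological normal compactness agree in weakly compactly generated Asplund spaces, but not in all Asplund spaces. This does not decide where the calculus rules hold.

We answer the question for arbitrary Banach spaces. Theorem 4.5 states that the sum rule of [11] holds for mappings $X\rightrightarrows Y$ if and only if one of the following conditions is satisfied:

- **(a)** $X$ is finite-dimensional;
- **(b)** $X$ is an Asplund space with Efremov's property, and $Y$ is reflexive;
- **(c)** $X$ and $Y$ are Asplund spaces, and every unbounded weak\* closed convex subset of $X^*$ contains a ray.

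Efremov's property says that weak\* closures of bounded convex subsets of $X^*$ are reached by sequences. Condition (c) cannot hold if $X$ has an infinite-dimensional separable quotient. In particular, for separable infinite-dimensional $X$, the rule holds exactly when $X^*$ is separable and $Y$ is reflexive. It is true for mappings $c_0\rightrightarrows\ell_2$ and false for mappings $\ell_2\rightrightarrows c_0$.

Section 2 collects the definitions and the known results that we use. Section 3 establishes the calculus under each of (a)–(c). Section 4 constructs a counterexample for every other pair of spaces and draws the consequences.

## 2. Definitions and preliminaries

All Banach spaces are real. We write $\mathbb B$ for a closed unit ball, $\mathrm{cl}^*$ for weak\* closure, $\operatorname{cone}A$ for the convex cone generated by $A$, and $A^\circ$ for the polar cone in the duality between $X$ and $X^*$.

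Let $\bar x\in\Omega\subseteq X$. The *Fréchet normal cone* is
$$\widehat N(\bar x;\Omega):=\{x^*\in X^*\mid \langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)\text{ for }x\in\Omega\}.$$
As in [11], the *Mordukhovich normal cone* $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$ in $\Omega$. The *Clarke tangent cone* $T_C(\bar x;\Omega)$ is the closed convex cone of all $v$ such that
$$\operatorname{dist}(x+tv;\Omega)/t\to0\quad\text{as }x\to\bar x\text{ in }\Omega\text{ and }t\downarrow0.$$
The *Clarke normal cone* is $N_C(\bar x;\Omega):=T_C(\bar x;\Omega)^\circ$. It contains $\widehat N(\bar x;\Omega)$.

The *Clarke coderivative* of $F\colon X\rightrightarrows Y$ at $(\bar x,\bar y)\in\operatorname{gph}F$ is
$$D_C^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_C((\bar x,\bar y);\operatorname{gph}F)\}.$$
Replacing $N_C$ by $N$ gives the Mordukhovich coderivative $D^*F$. For $F(x)=[\varphi(x),\infty)$ and $\bar y=\varphi(\bar x)$, the values of $D_C^*F(\bar x,\bar y)$ at $1$ and $0$ are the subdifferentials $\partial_C\varphi(\bar x)$ and $\partial_C^\infty\varphi(\bar x)$.

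We call a sequence $(x_k^*,y_k^*)$ in $X^*\times Y^*$ *mixed-null* if $x_k^*\xrightarrow{w^*}0$ and $\|y_k^*\|\to0$.

**Definition 2.1.** A mapping $F\colon X\rightrightarrows Y$ is *PSCNC* at $(\bar x,\bar y)$ if, whenever $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}F$, every mixed-null sequence
$$(x_k^*,y_k^*)\in\operatorname{co}N((x_k,y_k);\operatorname{gph}F)$$
is norm-null. The case $Y=\{0\}$ defines *SCNC* subsets of $X$. Replacing $\operatorname{co}N$ by $\widehat N$ gives the weaker *PSNC* property.

In reflexive spaces this is [11, Definition 4.1], which is written with weak convergence. We use weak\* convergence, as in the usual definition of PSNC. Remark 4.9 treats the other reading.

A mapping $S$ is *inner semicontinuous* at $(\bar u,\bar v)\in\operatorname{gph}S$ if $\operatorname{dist}(\bar v;S(u))\to0$ as $u\to\bar u$ with $S(u)\ne\emptyset$.

**Definition 2.2.** The pair $(X,Y)$ *admits the convexified sum rule* if the following statement is true. Let $F_1,F_2\colon X\rightrightarrows Y$ have closed graphs, let $\bar y_i\in F_i(\bar x)$, and put $\bar y=\bar y_1+\bar y_2$. Suppose that
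$$S(x,y):=\{(y_1,y_2)\in F_1(x)\times F_2(x)\mid y_1+y_2=y\}$$
is inner semicontinuous at $(\bar x,\bar y,\bar y_1,\bar y_2)$, that $F_1$ is PSCNC at $(\bar x,\bar y_1)$, and that
$$D_C^*F_1(\bar x,\bar y_1)(0)\cap\big(-D_C^*F_2(\bar x,\bar y_2)(0)\big)=\{0\}.\tag{2.1}$$
Then, for all $y^*\in Y^*$,
$$D_C^*(F_1+F_2)(\bar x,\bar y)(y^*)\subseteq D_C^*F_1(\bar x,\bar y_1)(y^*)+D_C^*F_2(\bar x,\bar y_2)(y^*).\tag{2.2}$$

By [11, Theorem 4.3], every pair of reflexive spaces admits this rule.

**Definition 2.3.** The space $X$ has *Efremov's property* $(\mathcal E)$ if every point in the weak\* closure of a bounded convex set $C\subseteq X^*$ is the weak\* limit of a sequence in $C$; see [2]. We say that $X$ has the *ray property* if every unbounded weak\* closed convex subset of $X^*$ contains a ray.

**Proposition 2.4.** *A space with an infinite-dimensional separable quotient fails the ray property.*

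**Proof.** Let $q\colon X\to Z$ be a quotient map onto such a space, and choose $z_n\to0$ in $Z$ with dense linear span. The set
$$Q=\{z^*\mid |\langle z^*,z_n\rangle|\le1\text{ for all }n\}$$
contains no ray. It is unbounded, since otherwise the compact set $\overline{\operatorname{co}}\{\pm z_n\}$ would contain a ball. The adjoint $q^*$ is a norm and weak\* isomorphism onto a weak\* closed subspace, so $q^*Q$ is the required set. $\square$

We use the following classical facts; see [4, 5].

- Finite products and closed subspaces of Asplund spaces are Asplund. The dual ball of an Asplund space is weak\* sequentially compact.
- Every non-Asplund space has an equivalent norm that is nowhere Fréchet differentiable.
- (Josefson–Nissenzweig) The dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors.
- (Kaplansky) A point in the weak closure of a set lies in the weak closure of a countable subset.
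- (Krein–Šmulian) A convex cone $K\subseteq X^*$ is weak\* closed if $K\cap\mathbb B$ is.

For $F_1\colon X\rightrightarrows Y$ and $F_2\colon X\rightrightarrows Z$, put
$$\Gamma(F_1,F_2):=\{(x,y,z)\mid y\in F_1(x),\ z\in F_2(x)\}.$$
Part (i) of the next theorem is [9, Theorem 3.57]. Part (ii) is [9, Theorem 3.4], applied to the cylinders over the two graphs in $X\times Y\times Z$.

**Theorem 2.5.** *Let $X,Y,Z$ be Asplund spaces.*

(i) *If $\Omega\subseteq X$ is closed and $\bar x\in\Omega$, then $N_C(\bar x;\Omega)=\mathrm{cl}^*\operatorname{co}N(\bar x;\Omega)$.*

(ii) *Let $F_1\colon X\rightrightarrows Y$ and $F_2\colon X\rightrightarrows Z$ have closed graphs, and let $\bar y_i\in F_i(\bar x)$. Suppose that $F_1$ is PSNC at $(\bar x,\bar y_1)$ and that (2.1) holds with $D^*$ in place of $D_C^*$. Then every element of $N((\bar x,\bar y_1,\bar y_2);\Gamma(F_1,F_2))$ has the form $(x_1^*+x_2^*,y_1^*,y_2^*)$ with $(x_i^*,y_i^*)\in N((\bar x,\bar y_i);\operatorname{gph}F_i)$.*

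## 3. Convexified Coderivative Calculus via Efremov's Property

The main task of this section is to pass the compactness condition from $\operatorname{co}N$ to its weak\* closure. The difficulty is that this condition concerns unit vectors, whereas $(\mathcal E)$ produces convex combinations, whose norms may tend to zero.

We begin with a convex version of the argument that Fréchet–Urysohn topological groups are strongly Fréchet [12].

**Lemma 3.1.** *Let $X$ have $(\mathcal E)$, and let $C_1\supseteq C_2\supseteq\cdots$ be bounded convex subsets of $X^*$ with $0\in\mathrm{cl}^*C_n$ for all $n$. Then there is a weak\* null sequence $z_n\in C_n$. Consequently, $X\times\mathbb R^m$ has $(\mathcal E)$.*

**Proof.** We may assume $X\ne\{0\}$. Fix $e\in X$ and $p\in X^*$ with $\langle p,e\rangle=1$, and put
$$C_n':=\{z\in C_n\mid |\langle z,e\rangle|\le1/n\}.$$
The weak\* closure of $\operatorname{co}\bigcup_n(C_n'+2p/n)$ contains every $2p/n$, and hence contains $0$. By $(\mathcal E)$ there is a weak\* null sequence of finite convex combinations
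$$w_j=\sum_n\lambda_{jn}(z_{jn}+2p/n),\qquad z_{jn}\in C_n'.$$
We have $\sum_n\lambda_{jn}/n\le\langle w_j,e\rangle\to0$. After passing to a subsequence, $\sum_n\lambda_{jn}/n\le j^{-2}$, and so $\sum_{n<j}\lambda_{jn}\le1/j$. In the sum $\sum_n\lambda_{jn}z_{jn}$, replace each $z_{jn}$ with $n<j$ by a point of $C_j$. This gives $z_j\in C_j$ with $\|z_j-w_j\|\to0$.

For the last assertion, let $C\subseteq X^*\times\mathbb R^m$ be bounded and convex with $0\in\mathrm{cl}^*C$. Apply the first assertion to
$$C_n=\{z\mid (z,a)\in C\text{ for some }\|a\|\le1/n\}.\qquad\square$$

The next lemma prevents the loss of norm. Its proof adapts to convex hulls the Ramsey-theoretic approach to the Bourgain–Fremlin–Talagrand theorem; see [15].

**Lemma 3.2.** *Let $X$ be an Asplund space with $(\mathcal E)$. Let $E_1\supseteq E_2\supseteq\cdots$ be subsets of the unit sphere of $X^*$ with $0\in\mathrm{cl}^*E_n$ for all $n$. Then there is a sequence $z_n\in\operatorname{co}E_n$ that is weak\* null but not norm-null.*

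**Proof.** Suppose that there is no such sequence. Put $\delta(A):=\operatorname{dist}(0;\operatorname{co}A)$, with $\delta(\emptyset)=\infty$. By Lemma 3.1, every decreasing sequence of sets $A_n\subseteq E_n$ satisfies
$$\big[\,0\in\mathrm{cl}^*\operatorname{co}A_n\text{ for all }n\,\big]\ \Longrightarrow\ \delta(A_1)=0.\tag{3.1}$$

*Step 1: reduction to a countable set.* Take an ultrafilter on $E_1$ that contains every $E_n$ and converges weak\* to $0$. It also converges weakly to $0$. Otherwise, for some $x^{**}\in X^{**}$, it would contain all the sets
$$A_n=\{z\in E_n\mid\langle x^{**},z\rangle\ge1\},$$
contrary to (3.1). Thus $0$ lies in the weak closure of each $E_n$.

By Kaplansky's theorem there is a countable set $P\subseteq E_1$ such that $0$ lies in the weak closure of each $P\cap E_n$. Fix an ultrafilter $\mathcal U$ on $P$ that contains these sets and converges weak\* to $0$.

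*Step 2: ranks.* For $m\in\mathbb N$, assign ordinal *$m$-ranks* to finite sets $s\subseteq P$ recursively. The rank is $0$ if $\delta(s)<1/m$. For $\alpha>0$, a set $s$ with no smaller rank receives rank $\alpha$ if
$$V_m(s):=\{z\in P\mid s\cup\{z\}\text{ has }m\text{-rank}<\alpha\}\in\mathcal U.$$
If $s$ receives no rank, then, since $\mathcal U$ is an ultrafilter,
$$U_m(s):=\{z\in P\mid s\cup\{z\}\text{ has no }m\text{-rank}\}\in\mathcal U.$$

We claim that $\emptyset$ has an $m$-rank. Suppose not. The sets $U_m(s)$ and $P\cap E_n$ form a countable subfamily of $\mathcal U$. Choose a decreasing sequence $W_k\in\mathcal U$ such that each member of this family contains some $W_k$. Let $D$ be the set of weak\* limits of sequences $z_k\in W_k$.

Every weak\* closed neighborhood of $0$ meets all the $W_k$, so it meets $D$ by sequential compactness. Hence $0\in\mathrm{cl}^*D$. Applying $(\mathcal E)$ to $\operatorname{co}D$, we find $d_1,d_2,\ldots\in D$ with $0\in\mathrm{cl}^*\operatorname{co}\{d_i\mid i\in\mathbb N\}$. Write $d_i=w^*\text{-}\lim_k z_{ik}$ with $z_{ik}\in W_k$.

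Let $i(n)$ take each value in $\mathbb N$ infinitely often. Recursively choose $k(n)\ge n$ so large that
$$w_n:=z_{i(n),k(n)}\in E_n\cap U_m(\{w_1,\ldots,w_{n-1}\}).$$
None of the sets $\{w_1,\ldots,w_n\}$ has a rank. Therefore the tails $A_n=\{w_j\mid j\ge n\}\subseteq E_n$ satisfy $\delta(A_1)\ge1/m$. But each $\mathrm{cl}^*A_n$ contains every $d_i$. This contradicts (3.1) and proves the claim.

*Step 3: a weakly null sequence.* Recursively choose $z_n\in P\cap E_n$ in all the sets $V_m(s)$ for which $m\le n$ and $s\subseteq\{z_1,\ldots,z_{n-1}\}$ has positive $m$-rank. Each choice involves only finitely many members of $\mathcal U$.

If $m\le n_1<n_2<\cdots$, the $m$-ranks of
$$\emptyset,\quad\{z_{n_1}\},\quad\{z_{n_1},z_{n_2}\},\quad\ldots$$
decrease strictly until they reach $0$. Thus every subsequence of $(z_n)$ has $0$ in its norm closed convex hull. No subsequence can then lie in a half-space $\{x^{**}\ge1\}$, so $(z_n)$ is weakly null. Since $z_n\in E_n$ has norm one, this contradicts our supposition. $\square$

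**Proposition 3.3.** *Let $(X,Y)$ satisfy* (b). *Let $K\subseteq X^*\times Y^*$ be a convex cone in which every mixed-null sequence is norm-null. Then $\mathrm{cl}^*K$ has the same property.*

**Proof.** Put
$$E_n:=\{x^*\mid \|x^*\|=1,\ (x^*,y^*)\in K\text{ for some }\|y^*\|\le1/n\}.$$
For each $z\in\operatorname{co}E_n$ there is $y^*$ with $(z,y^*)\in K$ and $\|y^*\|\le1/n$. Lemma 3.2 therefore shows that $0\notin\mathrm{cl}^*E_n$ for some $n$. Choose $x_1,\ldots,x_m\in X$ with $\max_i|\langle x^*,x_i\rangle|\ge1$ on $E_n$. By homogeneity,
$$\|x^*\|\le\max_i|\langle x^*,x_i\rangle|+n\|y^*\|\quad\text{for all }(x^*,y^*)\in K.\tag{3.2}$$

This inequality defines a closed set in the product of the weak\* topology of $X^*$ and the norm topology of $Y^*$. The dual of that locally convex topology is $X\times Y^{**}=X\times Y$. Hence the closure of the convex set $K$ in it is $\mathrm{cl}^*K$. So (3.2) holds on $\mathrm{cl}^*K$, which gives the conclusion. $\square$

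The following theorem yields both the sum rule and the chain rule. Its use of the Krein–Šmulian theorem is standard; compare [3, Lemma 3.8]. Its last step follows the classical tangential argument in finite dimensions [1].

**Theorem 3.4.** *Let $(X,Y)$ satisfy* (a), (b) *or* (c), *and let $Z$ be a Banach space, assumed Asplund unless* (a) *holds. Let $F_1\colon X\rightrightarrows Y$ and $F_2\colon X\rightrightarrows Z$ have closed graphs, and let $\bar y_i\in F_i(\bar x)$. Suppose that $F_1$ is PSCNC at $(\bar x,\bar y_1)$ and that (2.1) holds. Put $N_i=N_C((\bar x,\bar y_i);\operatorname{gph}F_i)$ and*
$$\Sigma:=\{(x_1^*+x_2^*,y_1^*,y_2^*)\mid (x_i^*,y_i^*)\in N_i,\ i=1,2\}.$$
*Then $N_C((\bar x,\bar y_1,\bar y_2);\Gamma(F_1,F_2))\subseteq\Sigma$.*

**Proof.** *Step 1: $\Sigma$ is weak\* closed.* Let $Q$ be the set of all $x_1^*$ for which there exist $x_2^*,y_1^*,y_2^*$ with
$$(x_i^*,y_i^*)\in N_i,\qquad\|y_i^*\|\le1\quad(i=1,2),\qquad\|x_1^*+x_2^*\|\le1.$$
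This set is convex, and it is weak\* closed because dual balls are weak\* compact.

Suppose that $q_k\in Q$ and $\|q_k\|\to\infty$. Every weak\* cluster point $d$ of $q_k/\|q_k\|$ satisfies $(d,0)\in N_1$ and $(-d,0)\in N_2$. Thus $d=0$ by (2.1), and
$$q_k/\|q_k\|\xrightarrow{w^*}0.\tag{3.3}$$
In case (a), this is impossible. In case (b), it gives a mixed-null sequence in $N_1$ that is not norm-null, contrary to Theorem 2.5(i) and Proposition 3.3. In case (c), (3.3) shows that $Q$ contains no ray. So $Q$ is bounded in all three cases.

It follows that $\Sigma\cap(\mathbb B\times\mathbb B\times\mathbb B)$ is weak\* compact. By the Krein–Šmulian theorem, the convex cone $\Sigma$ is weak\* closed.

*Step 2: the Asplund cases.* If (a) fails, all three spaces are Asplund. Theorem 2.5(ii) places the Mordukhovich normal cone to $\Gamma(F_1,F_2)$ inside $\Sigma$. Theorem 2.5(i) and Step 1 give the result.

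*Step 3: case* (a). Put
$$\Omega=\operatorname{gph}F_1\times\operatorname{gph}F_2,\qquad \bar w=(\bar x,\bar y_1,\bar x,\bar y_2),\qquad L(x_1,y_1,x_2,y_2)=x_1-x_2,$$
and let $T=T_C(\bar w;\Omega)=N_1^\circ\times N_2^\circ$. By (2.1), the convex cone $L(T)$ has trivial polar, so $L(T)=X$. Choose $v_1,\ldots,v_m\in T$ such that the points $-Lv_i$ form a $1/4$-net of the unit sphere of $X$.

Let $w\in\Omega$ and $t:=\|Lw\|>0$. Choose $i$ with $\|Lw+tLv_i\|\le t/4$. If $w$ is close enough to $\bar w$, the definition of $T_C$ gives $w'\in\Omega$ within $t/(4\|L\|)$ of $w+tv_i$. Hence
$$\|Lw'\|\le\tfrac12\|Lw\|,\qquad\|w'-w\|\le M\|Lw\|,$$
where $M$ does not depend on $w$. Starting from a smaller neighborhood of $\bar w$, we can iterate this step. The iterates converge to a point of $\Omega\cap\ker L$, and so
$$\operatorname{dist}(w;\Omega\cap\ker L)\le2M\|Lw\|\quad\text{for }w\in\Omega\text{ near }\bar w.$$

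Now let $v\in T\cap\ker L$, let $w_k\to\bar w$ in $\Omega\cap\ker L$, and let $t_k\downarrow0$. There are points $w_k'=w_k+t_kv+o(t_k)$ in $\Omega$, and they satisfy $Lw_k'=o(t_k)$. The last estimate gives $v\in T_C(\bar w;\Omega\cap\ker L)$.

Under the natural identification of $\ker L$ with $X\times Y\times Z$, the set $\Omega\cap\ker L$ is $\Gamma(F_1,F_2)$ and $T\cap\ker L$ is $\Sigma^\circ$. Taking polars and using Step 1 completes the proof. $\square$

We also need an elementary rule for images. Let $A$ be a bounded linear operator, let $\bar w\in\Gamma$, and suppose that $u\mapsto A^{-1}(u)\cap\Gamma$ is inner semicontinuous at $(A\bar w,\bar w)$. Every sequence in $A\Gamma$ tending to $A\bar w$ then lifts to a sequence in $\Gamma$ tending to $\bar w$. Thus $AT_C(\bar w;\Gamma)\subseteq T_C(A\bar w;A\Gamma)$, and hence
$$A^*N_C(A\bar w;A\Gamma)\subseteq N_C(\bar w;\Gamma).\tag{3.4}$$

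**Corollary 3.5.** *Every pair satisfying* (a), (b) *or* (c) *admits the convexified sum rule.*

**Proof.** Take $Z=Y$, $\Gamma=\Gamma(F_1,F_2)$ and $A(x,y_1,y_2)=(x,y_1+y_2)$, so that $A\Gamma=\operatorname{gph}(F_1+F_2)$. If $x^*$ belongs to the left side of (2.2), then (3.4) and Theorem 3.4 give $(x^*,-y^*,-y^*)\in\Sigma$. This means that $x^*$ belongs to the right side. $\square$

## 4. Characterizations of Spaces with Convexified Calculus

In all our counterexamples, the reference points are the origins and $F_2=\Delta(\cdot;\Theta)$ for a closed convex cone $\Theta\subseteq X$. Here $\Delta(x;\Theta)$ equals $\{0\}\subseteq Y$ if $x\in\Theta$ and is empty otherwise. The inner semicontinuity assumption is then automatic, and
$$D_C^*F_2(0,0)(y^*)=\Theta^\circ,\qquad\operatorname{gph}(F_1+F_2)=\operatorname{gph}F_1\cap(\Theta\times Y).$$

We start with non-Asplund spaces. The use of nowhere differentiable norms to eliminate Fréchet normals comes from Fabian and Mordukhovich [6].

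**Proposition 4.1.** *If $\dim X=\infty$ and $X\times Y$ is not Asplund, then $(X,Y)$ does not admit the convexified sum rule.*

**Proof.** Give $W=X\times Y$ an equivalent nowhere Fréchet differentiable norm. Regard $X$ as a subspace of $W$, fix a unit vector $e\in X$, and put $W_0=\mathbb Re\times Y$. The Josefson–Nissenzweig theorem for $W/W_0$ gives a weak\* null sequence of unit functionals $u_k\in W^*$ vanishing on $W_0$. Choose unit vectors $e_k\in W$ with $\langle u_k,e_k\rangle\ge1/2$. Define
$$r_k=4^{-k},\qquad a_k=2r_ke,\qquad q_k(w)=\|w\|+4k|\langle u_k,w\rangle|,$$
$$H_k=\{w\mid q_k(w-a_k)<r_k\},\qquad\Omega=W\setminus\bigcup_{k\ge1}H_k.$$
The closures of the $H_k$ lie in the disjoint shells $r_k\le\|w\|\le3r_k$. So $\Omega$ is closed, and its boundary consists of $0$ and the boundaries of the $H_k$.

We first show that $T_C(0;\Omega)=W$. Fix $v\in W$, and suppose that $w\in\Omega$, $t>0$ and $w+tv\in H_k$. Then
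$$q_k(w+tv-a_k)\ge r_k-tq_k(v).$$
Starting at $w+tv$, the function $q_k(\cdot-a_k)$ increases at rate at least $2k-1\ge k$ in one of the directions $\pm e_k$. Therefore
$$\operatorname{dist}(w+tv;\Omega)/t\le q_k(v)/k=\|v\|/k+4|\langle u_k,v\rangle|.$$
As $w\to0$ and $t\downarrow0$, the index $k$ tends to infinity and this bound tends to zero. Hence $N_C(0;\Omega)=\{0\}$.

Next let $w^*\in\widehat N(a_k+z;\Omega)$, where $q_k(z)=r_k$. The outward radial direction shows that $\beta:=-\langle w^*,z\rangle\ge0$. Testing with the points $a_k+r_k(z+h)/q_k(z+h)\in\Omega$ gives
$$r_k\langle w^*,h\rangle+\beta\big(q_k(z+h)-q_k(z)\big)\le o(\|h\|).\tag{4.1}$$
If $\beta>0$, add (4.1) for $h$ and $-h$. Since $q_k-\|\cdot\|$ is convex, we obtain
$$\|z+h\|+\|z-h\|-2\|z\|=o(\|h\|).$$
This is Fréchet differentiability of the norm at $z$, a contradiction. Thus $\beta=0$, and (4.1) gives $w^*=0$. All Fréchet normals to $\Omega$ therefore vanish, and so do all Mordukhovich normals.

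Let $\operatorname{gph}F_1=\Omega$ and $\Theta=\mathbb Re$. Then $F_1$ is PSCNC and (2.1) holds. If (2.2) were true, every element of $N_C(0;\Omega\cap W_0)$ would annihilate $e$, and hence $e\in T_C(0;\Omega\cap W_0)$. This is false, because $r_ke\in\Omega\cap W_0$ and
$$\operatorname{dist}(r_ke+r_ke;\Omega\cap W_0)=r_k.\qquad\square$$

Failure of $(\mathcal E)$ in the domain and failure of reflexivity in the range can be treated together. Either one yields a cone that satisfies the sequential compactness condition but has a large weak\* closure.

**Lemma 4.2.** *Suppose that $X_0$ fails $(\mathcal E)$ or that $Y$ is not reflexive, and let $(g_n)$ be any sequence in $X_0^*$. There is a bounded, weak\* sequentially closed set $B\subseteq(X_0^*\times\mathbb R)\times Y^*$ containing $0$ such that:*

(i) *every mixed-null sequence in $\operatorname{cone}B$ is norm-null;*

(ii) *$(g_n,0,0)\in\mathrm{cl}^*\operatorname{cone}B$ for all $n$.*

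**Proof.** There is a bounded convex set $A\subseteq X_0^*\times\{0\}\times Y^*$ such that
$$0\in\mathrm{cl}^*A,\qquad A\text{ contains no mixed-null sequence}.\tag{4.2}$$
If $X_0$ fails $(\mathcal E)$, such a set exists in the first factor by definition. Otherwise take $y^{**}\in Y^{**}\setminus Y$. By the Krein–Šmulian theorem, its restriction to the ball of $Y^*$ is not weak\* continuous at $0$. By symmetry, for some $\varepsilon>0$ the set $\{y^*\in\mathbb B\mid\langle y^{**},y^*\rangle\ge\varepsilon\}$, placed in the last factor, satisfies (4.2).

Let $(h_n)$ list each $g_j$ infinitely often. Choose $\varepsilon_n>0$ so that
$$m_n:=\varepsilon_n(h_n,1/n,0)\to0\quad\text{in norm},$$
and put $M=\{0,m_1,m_2,\ldots\}$.

For every $A$ as above, $A+\operatorname{co}M$ contains no mixed-null sequence. Indeed, suppose that $a_k+\sum_n\mu_{kn}m_n$ is one, where $a_k\in A$, $\mu_{kn}\ge0$ and $\sum_n\mu_{kn}\le1$. The middle coordinate shows that $\mu_{kn}\to0$ for each $n$. Hence $\|\sum_n\mu_{kn}m_n\|\to0$, and $(a_k)$ is mixed-null, contrary to (4.2).

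Consequently, if $\lambda_kc_k$ is mixed-null with $\lambda_k\ge0$ and $c_k\in A+\operatorname{co}M$, then $\lambda_k\to0$. So (i) holds whenever $B\subseteq\mathbb R_+(A+\operatorname{co}M)$. Also, (ii) holds whenever every $m_n$ belongs to $\mathrm{cl}^*\operatorname{cone}B$. We choose $B$ in one of two ways.

If $0$ lies in the weak\* closure of a countable set $\{a_i\}\subseteq A$, take the norm compact set
$$B=\{0\}\cup\{(a_i+m_n)/(i+n)\mid i,n\in\mathbb N\}.$$

Otherwise, replace $A$ by the union of the weak\* closures of its countable subsets. The new set is bounded, convex and weak\* sequentially closed, and it omits $0$. It therefore still satisfies (4.2). Take $B=\{0\}\cup(A+M)$, which is weak\* sequentially closed because $M$ is norm compact. $\square$

We now construct a closed set whose normals are controlled by $B$ at every point.

**Lemma 4.3.** *Let $W$ be a Banach space, and let $B\subseteq W^*$ be bounded and weak\* sequentially closed, with $0\in B$. There is a closed set $\Omega\subseteq W\times\mathbb R$ such that:*

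(i) *$0\in\Omega=4\Omega$, and $\Omega$ is the closure of its interior;*

(ii) *$N(z;\Omega)\subseteq(\operatorname{cone}B)\times\mathbb R$ for every $z\in\Omega$;*

(iii) *if $\Omega+\mathbb R_+(u,\tau)\subseteq\Omega$, then $u\in B^\circ$.*

**Proof.** The function $f(w)=\inf_{b\in B}\langle b,w\rangle$ is Lipschitz and nonpositive. Put
$$H=\{(w,t)\mid1<t<1+\exp f(w)\},\qquad\Omega=(W\times\mathbb R)\setminus\bigcup_{k\in\mathbb Z}4^kH.$$
The open sets $4^kH$ lie in the separated slabs $4^k<t<2\cdot4^k$. Each boundary point of $\Omega$ lies on a hyperplane $t=0$ or $t=4^k$, or on a dilate of the graph of $1+\exp f$. Points of the first kind are limits of interior points from below, and those of the second kind from above. This proves (i).

We claim that every Fréchet normal $(w^*,t^*)$ to $\Omega$ satisfies
$$w^*=\mu b\quad\text{for some }b\in B\text{ and }0\le\mu\le|t^*|.\tag{4.3}$$
The hyperplanes just mentioned are contained in $\Omega$, so $w^*=0$ at their points. By dilation, it remains to consider a point $(w,1+\exp f(w))$. Near it, $\Omega$ is the epigraph of the Lipschitz function $1+\exp f$. Each nonzero Fréchet normal is therefore a positive multiple of $((\exp f(w))\xi,-1)$, where
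$$f(w+h)\ge f(w)+\langle\xi,h\rangle-o(\|h\|).$$

Given $\varepsilon>0$, choose $\eta>0$ such that this error is at most $\varepsilon\eta$ for $\|h\|\le\eta$. Then choose $b\in B$ with $\langle b,w\rangle\le f(w)+\varepsilon\eta$. For $\|h\|\le\eta$,
$$\langle b,h\rangle\ge f(w+h)-\langle b,w\rangle\ge\langle\xi,h\rangle-2\varepsilon\eta.$$
Thus $\|b-\xi\|\le2\varepsilon$. Since $B$ is norm closed, $\xi\in B$, and (4.3) follows.

Property (4.3) passes to weak\* limits of sequences. Indeed, a subsequence of the coefficients converges to some $\mu\le|t^*|$. If $\mu=0$, the limit has $w^*=0$. If $\mu>0$, then $w^*/\mu\in B$ by sequential closedness. This proves (ii).

Under the hypothesis of (iii), the ray $(0,t)-\mathbb R_+(u,\tau)$ misses $\Omega$ whenever $1<t<2$, since $(0,t)\in H$. The hyperplanes at heights $1$ and $2$ lie in $\Omega$, so $\tau=0$ and $(-u,t)\in H$. Letting $t\uparrow2$ gives $f(-u)\ge0$, that is, $u\in B^\circ$. $\square$

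The dilation invariance makes Clarke tangents easy to control. If $\Gamma$ is closed and $0\in\Gamma=4\Gamma$, then
$$\Gamma+T_C(0;\Gamma)\subseteq\Gamma.\tag{4.4}$$
Indeed, for $z\in\Gamma$ and $v\in T_C(0;\Gamma)$,
$$\operatorname{dist}(z+v;\Gamma)=4^k\operatorname{dist}(4^{-k}z+4^{-k}v;\Gamma)\to0.$$

**Proposition 4.4.** *Suppose that $X$ fails the ray property. If $X$ fails $(\mathcal E)$ or $Y$ is not reflexive, then $(X,Y)$ does not admit the convexified sum rule.*

**Proof.** The space $X$ is infinite-dimensional. Write $X=X_0\times\mathbb R^4$, with points $x=(x_0,\alpha,t,r,s)$. By Lemma 3.1, $X_0$ fails $(\mathcal E)$ if $X$ does.

*Step 1: the cone $\Theta$.* Let $Q\subseteq X^*$ be unbounded, convex and weak\* closed, with no ray. Consider the convex cone
$$D=\Big\{x\in X\ \Big|\ \sup_{q\in Q}\langle q,x\rangle<\infty\Big\}.$$
It is a proper subset of $X$ by uniform boundedness. It is dense, since for $d\in D^\circ$ the separation theorem gives $Q+\mathbb R_+d\subseteq Q$, which forces $d=0$.

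A dense proper convex cone meets every closed hyperplane through $0$ in a dense proper convex cone of that hyperplane. For density, join nearby points of the cone on opposite sides of the hyperplane. For properness, note that a convex cone containing the hyperplane and points on both sides is the whole space. Applying this four times, we see that $D_0=D\cap X_0$ is dense and proper in $X_0$.

Choose $e\in X_0\setminus D_0$, and choose restrictions $g_n\in X_0^*$ of elements of $Q$ with $\langle g_n,e\rangle\to\infty$. Define the closed convex cone
$$\Theta=\{x\in X\mid\langle g_n,re-x_0\rangle\le s\text{ for all }n\}.$$
Whenever $x_0\in re-D_0$, we have $x\in\Theta$ for all large $s$. Thus the projection of $\Theta$ that omits $s$ has dense range. Consequently,
$$x^*\in\Theta^\circ\text{ has zero }s\text{-component}\ \Longrightarrow\ x^*=0.\tag{4.5}$$

*Step 2: the mapping $F_1$.* Obtain $B$ from Lemma 4.2 for this sequence $(g_n)$. Obtain $\Omega$ from Lemma 4.3 with $W=X_0\times\mathbb R\times Y$. Define
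$$\pi(x,y)=((x_0,\alpha,y),t),\qquad\operatorname{gph}F_1=\pi^{-1}(\Omega).$$
The graph is invariant under translations in $r$ and $s$, so its normals have zero $r$- and $s$-components. Lemmas 4.2(i) and 4.3(ii) show that $F_1$ is PSCNC at every point of its graph. Condition (2.1) follows from (4.5).

It also follows from (4.5) that an element of $D_C^*F_1(0,0)(0)+\Theta^\circ$ with zero $s$-component has zero $r$-component. Hence the coordinate functional $p(x):=r$ satisfies
$$p\notin D_C^*F_1(0,0)(0)+\Theta^\circ.\tag{4.6}$$

*Step 3: the coderivative of the sum.* The set $\Gamma=\operatorname{gph}F_1\cap(\Theta\times Y)$ is closed, and $0\in\Gamma=4\Gamma$. Let
$$v=((x_0,\alpha,t,r,s),y)\in T_C(0;\Gamma).$$
By (4.4), $\Gamma+\mathbb R_+v\subseteq\Gamma$. In particular, $v\in\Theta\times Y$.

The set $\pi\Gamma$ contains every point of $\Omega$ whose $X_0$-coordinate lies in $-D_0$. Since $\Omega$ is the closure of its interior, $\pi\Gamma$ is dense in $\Omega$. Therefore $\Omega+\mathbb R_+\pi v\subseteq\Omega$. Lemmas 4.3(iii) and 4.2(ii) now give $\langle g_n,x_0\rangle\le0$ for all $n$. Thus
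$$r\langle g_n,e\rangle\le s+\langle g_n,x_0\rangle\le s.$$
Letting $n\to\infty$ yields $r\le0$. We conclude that $(p,0)\in N_C(0;\Gamma)$. Together with (4.6), this contradicts (2.2) at $y^*=0$. $\square$

We can now prove the main result.

**Theorem 4.5.** *A pair of Banach spaces $(X,Y)$ admits the convexified sum rule if and only if one of the following holds:*

(a) *$X$ is finite-dimensional;*

(b) *$X$ is Asplund and has $(\mathcal E)$, and $Y$ is reflexive;*

(c) *$X$ and $Y$ are Asplund, and $X$ has the ray property.*

*If $X$ has an infinite-dimensional separable quotient, the rule is equivalent to* (b) *alone.*

**Proof.** Sufficiency is Corollary 3.5. Conversely, suppose that the rule holds and $\dim X=\infty$. Both spaces are Asplund by Proposition 4.1. If $X$ has the ray property, we obtain (c). Otherwise Proposition 4.4 gives (b). The last assertion follows from Proposition 2.4. $\square$

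We do not know whether (c) can occur with $\dim X=\infty$. Such an $X$ would be an Asplund counterexample to the separable quotient problem; see [13] for the independence of that problem for general Banach spaces. Theorem 4.5 is proved in ZFC and does not depend on the answer.

The next two corollaries concern the rules in [11, Corollary 4.6 and Theorems 4.10 and 4.13].

**Corollary 4.6.** *For a Banach space $X$, the following are equivalent.*

(i) *Whenever $\Omega_1,\Omega_2\subseteq X$ are closed, $\Omega_1$ is SCNC at $\bar x\in\Omega_1\cap\Omega_2$, and $N_C(\bar x;\Omega_1)\cap(-N_C(\bar x;\Omega_2))=\{0\}$, one has*
$$N_C(\bar x;\Omega_1\cap\Omega_2)\subseteq N_C(\bar x;\Omega_1)+N_C(\bar x;\Omega_2).$$

(ii) *Whenever $\varphi_1,\varphi_2\colon X\to(-\infty,\infty]$ are lower semicontinuous and finite at $\bar x$, $\operatorname{epi}\varphi_1$ is SCNC at $(\bar x,\varphi_1(\bar x))$, and $\partial_C^\infty\varphi_1(\bar x)\cap(-\partial_C^\infty\varphi_2(\bar x))=\{0\}$, one has*
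$$\partial_C(\varphi_1+\varphi_2)(\bar x)\subseteq\partial_C\varphi_1(\bar x)+\partial_C\varphi_2(\bar x).$$

(iii) *$X$ is Asplund and has either $(\mathcal E)$ or the ray property.*

**Proof.** Theorem 4.5 with $Y=\{0\}$ gives (i)$\Leftrightarrow$(iii). Indicator functions give (ii)$\Rightarrow$(i).

For (iii)$\Rightarrow$(ii), apply Theorem 4.5 with $Y=\mathbb R$, $F_i(x)=[\varphi_i(x),\infty)$ and $y^*=1$. To check inner semicontinuity, suppose that $x_k\to\bar x$, $y_{ik}\ge\varphi_i(x_k)$ and $y_{1k}+y_{2k}\to\varphi_1(\bar x)+\varphi_2(\bar x)$. Since $\liminf_k y_{ik}\ge\varphi_i(\bar x)$ for both $i$, we have $y_{ik}\to\varphi_i(\bar x)$. $\square$

**Corollary 4.7.** *A pair $(X,Y)$ satisfies one of* (a)–(c) *if and only if the following chain rule holds for every Asplund space $Z$.*

*Let $G\colon Z\rightrightarrows X$ and $F\colon X\rightrightarrows Y$ have closed graphs, with $\bar x\in G(\bar z)$ and $\bar y\in F(\bar x)$. Suppose that $(z,y)\mapsto G(z)\cap F^{-1}(y)$ is inner semicontinuous at $(\bar z,\bar y,\bar x)$, that $F$ is PSCNC at $(\bar x,\bar y)$, and that*
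$$D_C^*F(\bar x,\bar y)(0)\cap\ker D_C^*G(\bar z,\bar x)=\{0\}.$$
*Then*
$$D_C^*(F\circ G)(\bar z,\bar y)\subseteq D_C^*G(\bar z,\bar x)\circ D_C^*F(\bar x,\bar y).$$

**Proof.** For sufficiency, use Theorem 3.4 with $F_1=F$ and $F_2=G^{-1}$, and (3.4) with $A(x,y,z)=(z,y)$. If $z^*\in D_C^*(F\circ G)(\bar z,\bar y)(y^*)$, we obtain $(0,-y^*,z^*)\in\Sigma$, which is the required inclusion.

Suppose that (a)–(c) all fail. If $X\times Y$ is not Asplund, take $F=F_1$ from Proposition 4.1, $Z=\mathbb R$ and $G(z)=\{ze\}$. The chain rule would make the Clarke normal cone to $\operatorname{gph}(F\circ G)$ trivial at the origin. But that proof shows that $(1,0)$ is not a Clarke tangent.

If $X\times Y$ is Asplund, take $F=F_1$ and $\Theta$ from Proposition 4.4. Let $Z=X$, and let $G$ be the identity restricted to $\Theta$. Then $F\circ G=F_1+\Delta(\cdot;\Theta)$ and $D_C^*G(0,0)(x^*)=x^*+\Theta^\circ$. The hypotheses hold, and the conclusion is the inclusion disproved there. $\square$

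**Example 4.8.** (i) Weakly compactly generated spaces have weak\* angelic dual balls, and hence have $(\mathcal E)$. The infinite-dimensional ones also have infinite-dimensional separable quotients; see [5]. For such $X$, the sum rule holds exactly when $X$ is Asplund and $Y$ is reflexive. It holds for $(c_0(I),\ell_2)$ for every set $I$, and fails for $(\ell_2,c_0)$.

(ii) The space $C[0,\omega_1]$ is Asplund and has the separable quotient $C[0,\omega]$. It fails $(\mathcal E)$, because the Dirac measure $\delta_{\omega_1}$ lies in $\mathrm{cl}^*\operatorname{co}\{\delta_\alpha\mid\alpha<\omega_1\}$, while every sequence in this convex hull is supported in some $[0,\beta]$ with $\beta<\omega_1$. Both rules of Corollary 4.6 therefore fail in this space.

(iii) The Johnson–Lindenstrauss space $JL_2(\mathcal F)$ of an almost disjoint family $\mathcal F$ is Asplund, has $\ell_2(\mathcal F)$ as a quotient, and has dual isomorphic to $\ell_1\oplus\ell_2(\mathcal F)$. Under the continuum hypothesis, there are maximal families $\mathcal F_+$ and $\mathcal F_-$ of size $\aleph_1$ such that $JL_2(\mathcal F_+)$ has $(\mathcal E)$ and $JL_2(\mathcal F_-)$ does not [2, Corollary 3.5 and Theorem 4.4]. The rules of Corollary 4.6 hold in the first space and fail in the second, although the duals are isomorphic. Neither dual ball is weak\* angelic, so $(\mathcal E)$ cannot be replaced by angelicity in Theorem 4.5.

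**Remark 4.9.** (i) Suppose that weak convergence is kept in the definition of PSCNC outside reflexive spaces. If $X$ has an infinite-dimensional separable quotient, the resulting sum rule holds exactly when *both* spaces are reflexive.

Indeed, this version of PSCNC is a weaker hypothesis, so the rule still forces (b). If $X$ is not reflexive, neither is $X_0$. In Lemma 4.2 we may then take
$$A=\{x_0^*\in\mathbb B\mid\langle x_0^{**},x_0^*\rangle\ge\varepsilon\}\times\{0\}\times\{0\},$$
with $x_0^{**}\in X_0^{**}\setminus X_0$ and $\varepsilon>0$ small. This set has $0$ in its weak\* closure and contains no weakly null sequence. The proofs of Lemma 4.2 and Proposition 4.4 apply with weak convergence in the definition of mixed-null sequences.

(ii) The proof in [11] rests on the formula $N_C=\overline{\operatorname{co}}\,N$ with *norm* closure. This formula fails in every nonreflexive space $X$, including those in which the calculus holds.

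To see this, write $X=X_0\times\mathbb R^2$, and take $Y=\{0\}$, $A$ as in (i), and $g_n=(-1)^ng$ with $g\ne0$. The bounded convex set $A+\operatorname{co}M$ in Lemma 4.2 has positive distance from $0$, so the norm closure of $\operatorname{cone}B$ contains no line. For the set $\Omega$ of Lemma 4.3, the cone $\overline{\operatorname{co}}\,N(0;\Omega)$ therefore cannot contain both of $\pm(g,0,0)$. Both belong to $N_C(0;\Omega)$, by (4.4) and Lemmas 4.2(ii) and 4.3(iii).

## References

[1] J.-P. Aubin, I. Ekeland, *Applied Nonlinear Analysis*, Wiley, New York, 1984.

[2] A. Avilés, G. Martínez-Cervantes, J. Rodríguez, Weak\*-sequential properties of Johnson–Lindenstrauss spaces, arXiv:1804.10350.

[3] M. Bivas, M. Krastanov, N. Ribarska, On strong tangential transversality, arXiv:1810.01814.

[4] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

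[5] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[6] M. Fabian, B. S. Mordukhovich, Nonsmooth characterizations of Asplund spaces and smooth variational principles, *Set-Valued Anal.* 6 (1998), 381–406.

[7] M. Fabian, B. S. Mordukhovich, Sequential normal compactness versus topological normal compactness in variational analysis, *Nonlinear Anal.* 54 (2003), 1057–1067.

[8] A. Jourani, L. Thibault, Extensions of subdifferential calculus rules in Banach spaces, *Canad. J. Math.* 48 (1996), 834–848.

[9] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[10] B. S. Mordukhovich, N. M. Nam, H. M. Phan, Variational analysis of marginal functions with applications to bilevel programming, *J. Optim. Theory Appl.* 152 (2012), 557–586.

[11] N. M. Nam, N. D. Hoang, R. B. Rector, A unified approach to convex and convexified generalized differentiation of nonsmooth functions and set-valued mappings, arXiv:1308.0775.

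[12] P. J. Nyikos, Metrizability and the Fréchet–Urysohn property in topological groups, *Proc. Amer. Math. Soc.* 83 (1981), 793–801.

[13] OpenAI, Relative independence of the separable quotient problem, preprint, September 2026, github.com/openai/math.

[14] R. T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus, *Proc. London Math. Soc.* (3) 39 (1979), 331–355.

[15] S. Todorcevic, *Topics in Topology*, Lecture Notes in Mathematics 1652, Springer, Berlin, 1997.
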